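\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\El}{\mathscr{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}
\newcommand{\st}[1]{\star_{#1}^{#1-1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\bfseries Joint semicircular limits on the free Poisson chaos\\ without fourth moments or bounds on the orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
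\maketitle

\begin{abstract}
\noindent We consider vectors of self-adjoint free Poisson multiple integrals whose covariance matrices converge to a positive definite matrix $c$. We prove that weak convergence of each component to the semicircular law of variance $c(i,i)$ implies joint weak convergence to a semicircular family. The kernels need only be square-integrable, no moment beyond the second is assumed, and the orders may vary arbitrarily along the sequence. The fourth moment condition of Bourguin's theorem is replaced by a necessary and sufficient condition of Raikov type, which for fixed orders becomes a Lindeberg--Feller criterion on the kernels. We also bound a distance between joint characteristic functions by the fourth root of the marginal Wasserstein distances. The constant depends only on the dimension and the covariance, and the exponent $1/4$ is optimal.
\end{abstract}

\section{Introduction and background}

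The $n$-th Wiener chaos of a Brownian motion is the space of its multiple Wiener--It\^o integrals of order $n$. Nualart and Peccati \cite{NP} showed that a normalized sequence in a fixed chaos is asymptotically Gaussian exactly when its fourth moments tend to $3$. Peccati and Tudor \cite{PT} then found that, for vectors of such integrals with converging covariances, Gaussian limits of the components force a jointly Gaussian limit. For the classical Poisson chaos, see D\"obler, Vidotto and Zheng \cite{DVZ}. For the Wigner chaos, which is built on a free Brownian motion, the two results are due to Kemp, Nourdin, Peccati and Speicher \cite{KNPS} and to Nourdin, Peccati and Speicher \cite{NPS}.

Let $I_n(f)$ denote the multiple integral of $f\in L^2(\R_+^n)$ with respect to a compensated free Poisson process, and let $\varphi$ be the trace (definitions are in Section \ref{sec:elements}). Bourguin and Peccati \cite{BP} proved a fourth moment theorem for these integrals along \emph{tamed} sequences of kernels. Such kernels are bounded with bounded support, and every partition integral of tensor powers of their absolute values stays bounded along the sequence. In particular, every moment of the multiple integrals stays bounded. The vector-valued version reads as follows.

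\begin{theorem}[Bourguin \cite{B}]\label{thm:B}
Fix $d\ge2$, orders $n_1,\dots,n_d$, and a semicircular family $(s_1,\dots,s_d)$ with positive definite covariance $c$. Let $F_k^{(i)}=I_{n_i}(f_k^{(i)})$, where each sequence $(f_k^{(i)})_{k\ge1}$ is tamed and mirror-symmetric, and assume $\varphi[F_k^{(i)}F_k^{(j)}]\to c(i,j)$. Then the following are equivalent: the vector converges in moments to $(s_1,\dots,s_d)$; each $F_k^{(i)}$ converges in moments to $s_i$; and $\varphi[(F_k^{(i)})^4]\to2c(i,i)^2$ for each $i$.
\end{theorem}

Later work gave quantitative results on the Wigner chaos; see Bourguin and Campese \cite{BC}, C\'ebron \cite{C}, Diez \cite{D}, and Chen and Li \cite{CL}. These bounds rest on fourth moments and have constants that depend on the orders. On the free Poisson chaos, however, weak convergence does not imply convergence of fourth moments, as pointed out in \cite[Section 4]{BP}. It is therefore natural to ask whether \emph{weak} convergence of the components is enough for joint convergence, and whether the orders have to be bounded.

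This note shows that weak convergence is enough, whatever the orders. For $F=I_n(f)$ with $f$ mirror-symmetric, put
\[
\Gamma(F)=F^2-I_{2n}(f\otimes f).
\]
This operator is integrable and has trace $\varphi(F^2)$. It is positive (Lemma \ref{lem:square}), and it plays the role of a quadratic variation.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $(s_1,\dots,s_d)$ be a semicircular family with positive definite covariance $c$. For $1\le i\le d$ and $k\ge1$, let $n_{i,k}\ge1$ be any integer, let $f_k^{(i)}\in L^2(\R_+^{n_{i,k}})$ be mirror-symmetric, and put $F_k^{(i)}=I_{n_{i,k}}(f_k^{(i)})$. Assume that $\varphi[F_k^{(i)}F_k^{(j)}]\to c(i,j)$ for all $i,j$. Then the following are equivalent as $k\to\infty$.
\begin{enumerate}
\item[(i)] The vector $(F_k^{(1)},\dots,F_k^{(d)})$ converges weakly to $(s_1,\dots,s_d)$ (see Definition \ref{def:weak}).
\item[(ii)] For each $i$, the law of $F_k^{(i)}$ converges weakly to the law of $s_i$.
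\item[(iii)] For each $i$, $\norm{\Gamma(F_k^{(i)})-c(i,i)}_1\to0$.
\end{enumerate}
If the orders $n_{i,k}=n_i$ do not depend on $k$, these are also equivalent to the following.
\begin{enumerate}
\item[(iv)] For each $i$, one has $\norm{f_k^{(i)}\cont{p}f_k^{(i)}}_2\to0$ for $1\le p<n_i$, and $\Lambda_p(f_k^{(i)},\varepsilon)\to0$ for $1\le p\le n_i$ and all $\varepsilon>0$. Here $\Lambda_p$ is the Lindeberg functional of Definition \ref{def:slices}.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\varphi(F^4)<\infty$, then $\norm{\Gamma(F)-\varphi(F^2)}_2^2=\varphi(F^4)-2\varphi(F^2)^2$ by Lemma \ref{lem:square}. The fourth moment condition is therefore condition (iii) with $L^2$ in place of $L^1$. With Remark \ref{rem:weak}, this shows that Theorem \ref{thm:main} contains Theorem \ref{thm:B}.

Since $\Gamma$ is positive and its trace converges, (iii) says that the law of $\Gamma(F_k^{(i)})$ tends to the point mass at $c(i,i)$. It is thus a relative of Raikov's theorem on sums of squares \cite{GK} and of the criterion of Nualart and Ortiz-Latorre \cite{NO}. In order one, $\Lambda_1(f,\varepsilon)=\int f^2\ind_{\{|f|>\varepsilon\}}$, and (iv) is the known criterion for freely infinitely divisible laws (see \cite{BeP}).
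\end{remark}

The passage from the marginals to the joint law can be quantified uniformly in the orders. For two $d$-tuples $\mathbf F=(F_i)$ and $\mathbf s=(s_i)$ of self-adjoint operators, let
\[
\Delta(\mathbf F,\mathbf s)=\sup\frac{\big|\varphi(e^{\ii t_1F_{i_1}}\cdots e^{\ii t_rF_{i_r}})-\varphi(e^{\ii t_1s_{i_1}}\cdots e^{\ii t_rs_{i_r}})\big|}{|t_1|+\dots+|t_r|},
\]
where the supremum runs over all $r\ge1$, all indices $i_1,\dots,i_r$ and all nonzero $t\in\R^r$. Write $w(F)$ for the classical quadratic Wasserstein distance between the law of $F$ and the standard semicircular law.

\begin{theorem}\label{thm:rate}
Let $F_1,\dots,F_d$ be self-adjoint free Poisson multiple integrals with unit variances and arbitrary positive orders. Assume that their covariance matrix $c$ has smallest eigenvalue $\lambda>0$, and let $\mathbf s$ be a semicircular family with covariance $c$. Then
\begin{equation}\label{eq:rate}
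\Delta(\mathbf F,\mathbf s)\le\frac{100\,d}{\lambda}\,\max_{1\le i\le d}w(F_i)^{1/4}.
\end{equation}
No larger exponent is possible, whatever the constant, even for $d=2$, orders $1$ and $2$, and identity covariance.
\end{theorem}

For a fixed order, our proof of (iv) shows that a normalized sequence converging weakly to the semicircular law is $L^2$-close to one satisfying the fourth moment condition. For unbounded orders no such reduction to a fourth moment theorem exists.

\begin{proposition}\label{prop:example}
There are self-adjoint multiple integrals $F_k$ of order $k^2$ and unit variance whose laws converge weakly to the standard semicircular law, such that every self-adjoint multiple integral $H$ with $\norm{H-F_k}_2\le1/2$ satisfies $\varphi(H^4)\ge(k^2-1)/(16k)$.
\end{proposition}

The proofs use the Fock space description of free multiple integrals \cite{BS,BP} in place of diagram formulae. The main step is Proposition \ref{prop:key}. It states that if the law of a normalized $F=I_n(f)$ is nearly semicircular, then multiplication by $F$ acts on every bounded element nearly as $L+L^*$, where $Lx=f\otimes x$. The error does not depend on $n$.

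\begin{remark}
The equivalence of (i)--(iii) and the bound \eqref{eq:rate} also hold on the Wigner chaos. The proofs are the same, with the star contractions deleted. This extends the component-wise principle of \cite{NPS} to weak convergence with unbounded orders.
\end{remark}

Section \ref{sec:elements} fixes the notation. Section \ref{sec:proofs} proves the results above, using estimates that are established in Section \ref{sec:aux}.

\section{Relevant elements of free probability}\label{sec:elements}

We refer to \cite{NS} for free probability and to \cite[Section 3]{BP} for free Poisson integrals.

\subsection{Free Poisson integrals and creation operators}

Let $(\A,\varphi)$ be a tracial $W^*$-probability space generated by a free Poisson process $(N_t)_{t\ge0}$. Thus $N_0=0$, increments over disjoint intervals are free, and all free cumulants of $N_t-N_u$ equal $t-u$ for $u<t$. We write $\norm{\cdot}$ for the operator norm, $\norm{\cdot}_p$ for the norm of $L^p=L^p(\A,\varphi)$, and $\ip{x,y}=\varphi(y^*x)$. By traciality, $\ip{x,y}=\ip{y^*,x^*}$. A self-adjoint element of $L^1$ is a possibly unbounded operator affiliated with $\A$. It has a functional calculus and a law on $\R$.

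For a tuple $\mathbf u$ of variables, let $\overleftarrow{\mathbf u}$ be the reversed tuple. The adjoint of a kernel is $f^*(\mathbf u)=\overline{f(\overleftarrow{\mathbf u})}$, and $f$ is \emph{mirror-symmetric} if $f=f^*$. The arc and star contractions are
\[
f\cont{p}g\,(\mathbf a,\mathbf b)=\int_{\R_+^p}f(\mathbf a,\mathbf u)g(\overleftarrow{\mathbf u},\mathbf b)\,d\mathbf u,\qquad
f\st{p}g\,(\mathbf a,t,\mathbf b)=\int_{\R_+^{p-1}}f(\mathbf a,t,\mathbf u)g(\overleftarrow{\mathbf u},t,\mathbf b)\,d\mathbf u,
\]
with $f\cont{0}g=f\otimes g$. One always has $\norm{f\cont{p}g}_2\le\norm f_2\norm g_2$.

Call a kernel \emph{elementary} if it is a finite linear combination of indicators of bounded boxes. The multiple integrals with respect to $\hat N_t=N_t-t$ are isometries $I_n\colon L^2(\R_+^n)\to L^2$ with mutually orthogonal ranges, and $I_n(f)^*=I_n(f^*)$. For elementary kernels they are bounded operators and satisfy the product formula \cite[Section 3.3]{BP}
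\begin{equation}\label{eq:product}
I_n(f)I_m(g)=\sum_{p=0}^{n\wedge m}I_{n+m-2p}(f\cont{p}g)+\sum_{p=1}^{n\wedge m}I_{n+m-2p+1}(f\st{p}g).
\end{equation}
Hence $1$ and the integrals of elementary kernels span a weakly dense $*$-subalgebra $\El$ of $\A$, and $L^2\cong\bigoplus_{n\ge0}L^2(\R_+^n)$.

\emph{From now on we identify a kernel with its multiple integral.} So $xy$ is the operator product, while $x\otimes y$ is the tensor product of kernels, extended bilinearly, with unit $1$. Note that $(x\otimes y)^*=y^*\otimes x^*$.

If $x$ has a finite chaos expansion, $L_xy=x\otimes y$ defines a bounded operator on $L^2$. For $f$ of order $n$ we have $L_f^*L_f=\norm f_2^2\,\mathrm{Id}$. Moreover, $L_f^*g=f^*\cont{n}g$ if $g$ has order at least $n$, and $L_f^*g=0$ if $g$ has smaller order.

\begin{remark}\label{rem:kap}
By Kaplansky's density theorem, each $Y\in\A$ is the $L^2$-limit of elements $y_m\in\El$ with $\norm{y_m}\le\norm Y$. Then $Xy_m\to XY$ in $L^2$ for all $X\in L^2$, and $\varphi(Zy_my_m^*)\to\varphi(ZYY^*)$ for all $Z\in L^1$. Both facts follow by approximating $X$ and $Z$ by bounded operators.
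\end{remark}

\begin{definition}\label{def:slices}
Let $f\in L^2(\R_+^n)$ and $1\le p\le n$. For almost every $t$, the \emph{slice} $K_pf(t)$ is the Hilbert--Schmidt operator from $L^2(\R_+^{p-1})$ to $L^2(\R_+^{n-p})$ with kernel $(\mathbf a,\mathbf u)\mapsto f(\mathbf a,t,\mathbf u)$, where $L^2(\R_+^0)=\mathbb C$. Denote its singular values by $\sigma_{p,j}(f,t)$ and set
\[
\Lambda_p(f,\varepsilon)=\int_0^\infty\sum_j\sigma_{p,j}(f,t)^2\,\ind_{\{\sigma_{p,j}(f,t)>\varepsilon\}}\,dt .
\]
\end{definition}

The definition of the star contraction gives
\begin{equation}\label{eq:slices}
\norm{f\st{p}g}_2\le\esssup_t\norm{K_pf(t)}\,\norm g_2,\qquad
\norm{f\st{p}f^*}_2^2=\int_0^\infty\sum_j\sigma_{p,j}(f,t)^4\,dt .
\end{equation}
So the vanishing of star contractions used in \cite{BP,B} is the Lyapunov condition corresponding to the Lindeberg condition in (iv). We will also use Mirsky's inequality \cite{M}: the $\ell^2$-distance between the decreasing sequences of singular values of two Hilbert--Schmidt operators is at most their Hilbert--Schmidt distance.

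\subsection{Semicircular families and weak convergence}

The standard semicircular law has density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$ and fourth moment $2$. A \emph{semicircular family} with real covariance matrix $c$ is a tuple of bounded self-adjoint operators such that
\[
\varphi(s_{i_1}\cdots s_{i_r})=\sum_{\pi}\prod_{\{a,b\}\in\pi}c(i_a,i_b),
\]
where $\pi$ runs over the non-crossing pairings of $\{1,\dots,r\}$. We use Voiculescu's Fock space model in the following form (see \cite[Lectures 7 and 8]{NS}). Suppose that bounded operators $V_i$ on a Hilbert space and a unit vector $\Omega$ satisfy
\begin{equation}\label{eq:fock}
V_i^*V_j=c(i,j)\,\mathrm{Id},\qquad V_i^*\Omega=0.
\end{equation}
Then the operators $V_i+V_i^*$ have the joint moments above in the vector state of $\Omega$.

\begin{definition}\label{def:weak}
Self-adjoint tuples $(F_k^{(1)},\dots,F_k^{(d)})$ \emph{converge weakly} to $(s_1,\dots,s_d)$ if
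\[
\varphi\big[h_1(F_k^{(i_1)})\cdots h_r(F_k^{(i_r)})\big]\longrightarrow\varphi\big[h_1(s_{i_1})\cdots h_r(s_{i_r})\big]
\]
for all $r\ge 1$, all indices $i_1,\dots,i_r$ and all bounded continuous functions $h_1,\dots,h_r$ on $\R$.
\end{definition}

\begin{remark}\label{rem:weak}
If the components are bounded in $L^2$, it suffices to test the functions $h_j(x)=e^{\ii t_jx}$. Indeed, the marginal laws are tight, and a bounded continuous function is a locally uniform limit of uniformly bounded trigonometric polynomials. If every moment of every component is bounded in $k$, and the limit consists of bounded operators, then weak convergence is equivalent to convergence of mixed moments. This follows from H\"older's inequality, by truncation in one direction and polynomial approximation in the other.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Let $F=I_n(f)$ be self-adjoint, with $n\ge1$ and $\norm f_2=1$. Its \emph{truncation} is $B=T(F)$, where $T(x)=\max(-2,\min(x,2))$. Thus $\norm B\le2$ and $\norm B_2\le1$. Define
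\begin{equation}\label{eq:defs}
\begin{gathered}
\beta(F)=\norm{\Gamma(F)-1}_1,\qquad \gamma(F)=\norm{B^2-1-f\otimes f}_2,\qquad \delta(F)=\norm{F-B}_2,\\
\theta(F)=\sup\big\{\norm{FY-L_fY-L_f^*Y}_2\colon Y\in\A,\ \norm Y\le1\big\}.
\end{gathered}
\end{equation}
Proposition \ref{prop:key} bounds these quantities by powers of $w(F)$, and also by powers of $\beta(F)$, with absolute constants.

\subsection{Proof of the bound in Theorem \ref{thm:rate}}

Let $F_i=I_{n_i}(f_i)$ have truncation $B_i$. Write $L_i=L_{f_i}$, $\theta=\max_i\theta(F_i)$ and $\delta=\max_i\delta(F_i)$. We prove that
\begin{equation}\label{eq:joint}
\Delta(\mathbf F,\mathbf s)\le\theta+\frac{8(d-1)}{\lambda}(\theta+2\delta).
\end{equation}
This implies \eqref{eq:rate}, because $\lambda\le1$ and Proposition \ref{prop:key}(a) gives $\theta(F_i)\le10\,w(F_i)^{1/4}$ and $\delta(F_i)\le w(F_i)^{1/4}$.

\medskip\noindent\emph{Step 1: the $L_i$ nearly satisfy \eqref{eq:fock}.}
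If $n_i=n_j$, then $L_i^*L_j=c(i,j)\mathrm{Id}$. Suppose that $n_i<n_j$. Then $c(i,j)=0$ and $L_i^*L_j=L_g$, where $g=L_i^*f_j$ has order $n_j-n_i$. Replace successively $B_iB_j$ by $F_iB_j$, by $(L_i+L_i^*)B_j$, and by $(L_i+L_i^*)f_j$. This gives
\[
\norm{B_iB_j-f_i\otimes f_j-g}_2\le2\delta+2\theta+2\delta.
\]
Since $L_j^*f_i=0$, the same argument gives $\norm{B_jB_i-f_j\otimes f_i}_2\le2\theta+4\delta$. Taking adjoints in the last estimate and comparing, we get $\norm{L_g}=\norm g_2\le4\theta+8\delta$. The case $n_i>n_j$ follows by taking adjoints of operators.

Let $R=(L_1,\dots,L_d)\colon(L^2)^d\to L^2$ be the row operator, and view $c$ as an operator on $(L^2)^d$. The block matrix $R^*R-c$ has zero diagonal, so
\[
\eta:=\norm{R^*R-c}\le4(d-1)(\theta+2\delta).
\]
It remains to show that $\Delta\le\theta+2\eta/\lambda$. We always have $\Delta\le2$, since $\norm{e^{\ii tX}-1}_2\le|t|$ for self-adjoint $X$ with $\norm X_2=1$. So we may assume $\eta<\lambda$, in which case $R^*R$ is invertible.

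\medskip\noindent\emph{Step 2: an exact semicircular family.}
Put $V=(V_1,\dots,V_d)=R(R^*R)^{-1/2}c^{1/2}$. Then $V^*V=c$, and $V^*1=0$ because $R^*1=0$. By \eqref{eq:fock}, the bounded self-adjoint operators $S_i=V_i+V_i^*$ on $L^2$ have the joint distribution of $\mathbf s$ in the vector state of $1$. The operator $R(R^*R)^{-1/2}$ is an isometry, and
\[
(R^*R)^{1/2}-c^{1/2}=\int_0^\infty e^{-u(R^*R)^{1/2}}(R^*R-c)\,e^{-uc^{1/2}}\,du .
\]
Hence $\norm{R-V}\le\eta/\sqrt\lambda\le\eta/\lambda$, and so
\begin{equation}\label{eq:FS}
\norm{F_iY-S_iY}_2\le(\theta+2\eta/\lambda)\norm Y\qquad(Y\in\A).
\end{equation}

\medskip\noindent\emph{Step 3: comparison of exponentials.}
Let $Y\in\A$ be unitary. Since $F_i\in L^2$, the path $Y_u=e^{\ii uF_i}Y$ is continuously differentiable in $L^2$, and
\[
e^{\ii tF_i}Y-e^{\ii tS_i}Y=\ii\int_0^te^{\ii(t-u)S_i}\,(F_iY_u-S_iY_u)\,du .
\]
Each $Y_u$ is unitary, so by \eqref{eq:FS} this vector has norm at most $|t|(\theta+2\eta/\lambda)$. Now replace the factors of $e^{\ii t_1F_{i_1}}\cdots e^{\ii t_rF_{i_r}}$ one at a time, starting from the left. We obtain
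\[
\norm{e^{\ii t_1F_{i_1}}\cdots e^{\ii t_rF_{i_r}}-e^{\ii t_1S_{i_1}}\cdots e^{\ii t_rS_{i_r}}1}_2\le(\theta+2\eta/\lambda)\sum_{j}|t_j| .
\]
Taking the inner product with $1$ proves \eqref{eq:joint}.\qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $\norm{f_k^{(i)}}_2^2\to c(i,i)>0$, we may rescale the kernels and the $s_i$ so that all variances equal $1$. This affects none of the four conditions. The covariance matrices $c_k$ converge to $c$, so their smallest eigenvalues are eventually bounded away from zero.

\medskip\noindent\emph{Equivalence of (i), (ii) and (iii).}
Clearly (i) implies (ii). Weak convergence together with convergence of second moments is convergence in the quadratic Wasserstein distance. So (ii) gives $w(F_k^{(i)})\to0$, and Proposition \ref{prop:key}(a) yields (iii).

Assume (iii). By Proposition \ref{prop:key}(b), $\theta(F_k^{(i)})$ and $\delta(F_k^{(i)})$ tend to zero. Let $\mathbf x$ be a semicircular family with identity covariance. By \eqref{eq:joint}, the $\Delta$-distance from $(F_k^{(i)})_{i\le d}$ to $c_k^{1/2}\mathbf x$ tends to zero. The family $c_k^{1/2}\mathbf x$ converges in operator norm to $c^{1/2}\mathbf x$, which has the distribution of $\mathbf s$. Remark \ref{rem:weak} gives (i).

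\medskip
For the remaining implications, fix one component $F_k=I_n(f_k)$, with $n$ independent of $k$.

\medskip\noindent\emph{(iv) implies (iii).}
With the bilinear maps $J_p$ of Lemma \ref{lem:general},
\[
\Gamma(F_k)-1=\sum_{p=1}^{n-1}f_k\cont{p}f_k+\sum_{p=1}^nJ_p(f_k,f_k).
\]
The first sum tends to zero in $L^2$. Fix $p$ and $\varepsilon>0$. Let $g_k$ be the kernel with slices $K(t)\ind_{[0,\varepsilon]}(|K(t)|)$, where $K(t)=K_pf_k(t)$. Then $\norm{K_pg_k(t)}\le\varepsilon$ and $\norm{f_k-g_k}_2^2=\Lambda_p(f_k,\varepsilon)$. By Lemma \ref{lem:general} and \eqref{eq:slices},
\[
\norm{J_p(f_k,f_k)}_1\le\norm{g_k\st{p}f_k}_2+2\norm{f_k-g_k}_2\le\varepsilon+2\Lambda_p(f_k,\varepsilon)^{1/2}.
\]
Let $k\to\infty$ and then $\varepsilon\to0$.

\medskip\noindent\emph{(ii) implies (iv).}
Let $B_k$ be the truncation of $F_k$, and let $H_k=I_n(h_k)$ be its orthogonal projection onto the $n$-th chaos. Then $h_k$ is mirror-symmetric, and both $\norm{h_k-f_k}_2$ and $\norm{H_k-B_k}_2$ are at most $\delta(F_k)$. By Proposition \ref{prop:key}(a), $\delta(F_k)\to0$ and $\gamma(F_k)\to0$. By Lemma \ref{lem:projection}, $\norm{H_k}\le6n+2$ and the slices of $h_k$ are bounded. Hence $\norm{H_k^2-B_k^2}_2\to0$, and therefore
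\[
\sum_{p=1}^{n-1}\norm{h_k\cont{p}h_k}_2^2+\sum_{p=1}^n\norm{h_k\st{p}h_k}_2^2
=\big\lVert H_k^2-\norm{h_k}_2^2-h_k\otimes h_k\big\rVert_2^2\longrightarrow0 .
\]
The equality follows from Lemma \ref{lem:general} and \eqref{eq:slices}, since the contractions have distinct orders. Arc contractions are bounded bilinear maps, so those of $f_k$ tend to zero as well.

Fix $p$ and $\varepsilon>0$, and let $\rho(f)^2=\int\sum_j(\sigma_{p,j}(f,t)-\varepsilon/2)_+^2\,dt$. By Mirsky's inequality, $\rho$ is $1$-Lipschitz on $L^2(\R_+^n)$. Using \eqref{eq:slices}, we conclude that
\[
\Lambda_p(f_k,\varepsilon)^{1/2}\le2\rho(f_k)\le2\delta(F_k)+2\rho(h_k)\le2\delta(F_k)+\frac4\varepsilon\norm{h_k\st{p}h_k}_2\longrightarrow0 .
\]
This proves (iv).\qed

\subsection{Optimality of the exponent in Theorem \ref{thm:rate}}

Let $a>0$ be small, let $e_j=m^{-1/2}\ind_{[(j-1)m,jm)}$, and set
\[
F_1=I_1(e_1),\qquad F_2=I_2\Big(a\,e_1^{\otimes2}-a\,e_2^{\otimes2}+\sqrt{\tfrac{1-2a^2}{m}}\sum_{j=3}^{m+2}e_j^{\otimes2}\Big).
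\]
This pair has identity covariance. By \eqref{eq:product}, $I_2(e_j^{\otimes2})=I_1(e_j)^2-1-m^{-1/2}I_1(e_j)$. The variables $I_1(e_j)$ are free and uniformly bounded. So the free central limit theorem shows that, as $m\to\infty$, the pair converges in moments to $(x_1,y_a)$, where
\[
y_a=a(x_1^2-x_2^2)+\sqrt{1-2a^2}\,x_3
\]
and $x_1,x_2,x_3$ are free standard semicircular variables. Suppose that \eqref{eq:rate} held for these pairs with an exponent $\kappa>1/4$ and a constant $C$. Letting $m\to\infty$ would give
\begin{equation}\label{eq:contra}
|\varphi(e^{\ii tx_1}e^{\ii ty_a})-\varphi(e^{\ii tx_1}e^{\ii tx_3})|\le2|t|\,C\,w(y_a)^\kappa .
\end{equation}
By Duhamel's formula and freeness, the derivative of $\varphi(e^{\ii tx_1}e^{\ii ty_a})$ at $a=0$ is
\[
\ii\,\varphi\big(e^{\ii tx_1}(x_1^2-1)\big)\int_0^t\varphi(e^{\ii ux_3})\varphi(e^{\ii(t-u)x_3})\,du=-\tfrac{\ii}{2}t^3+O(t^5).
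\]
For a small fixed $t>0$, the left side of \eqref{eq:contra} is thus of exact order $a$. We get a contradiction by showing that $w(y_a)=O(a^4)$.

The variable $y_a$ has variance $1$ and vanishing odd free cumulants. Its free cumulant of order $2j$ is $2a^{2j}$ for $j\ge2$. The inverse of its Cauchy transform is therefore
\[
\Psi(z)=z^{-1}+z+2\sum_{j\ge2}a^{2j}z^{2j-1}.
\]
Change variables in Cauchy's formula. For every polynomial $P$ and every positively oriented simple contour around $0$ in $\{0<|z|<1/a\}$, this gives
\[
\varphi(P(y_a))=-\frac1{2\pi\ii}\oint P(\Psi(z))\,z\,\Psi'(z)\,dz .
\]
We choose a contour on which $\Psi$ is real. Write $z=\varrho e^{\ii\alpha}$ and $u=\cos\alpha$. Then
\[
\frac{\operatorname{Im}\Psi(z)}{\sin\alpha}=\varrho-\varrho^{-1}+O(a^4),\qquad \operatorname{Re}\Psi(z)=(\varrho+\varrho^{-1})u+O(a^4).
\]
The remainders are series of Chebyshev polynomials in $u$, and they are $O(a^4)$ in $C^1([1/2,2]\times[-1,1])$. By the implicit function theorem, there is a contour $\varrho=\varrho(u)=1+O(a^4)$ on which $\Psi$ takes the real values $\psi(u)=2u+O(a^4)$. Both estimates hold in $C^1[-1,1]$. Consequently,
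\[
\varphi(P(y_a))=\frac1\pi\int_{-1}^1P(\psi(u))\,\varrho(u)\,\psi'(u)\sqrt{1-u^2}\,du .
\]
So the law of $y_a$ is the image under $\psi$ of a probability density $(1+O(a^4))\frac2\pi\sqrt{1-u^2}$ on $[-1,1]$. Let $\Phi_a$ be the distribution function of this density. Then, uniformly on $(-1,1)$,
\[
\log\frac{\Phi_a}{1-\Phi_a}=\log\frac{\Phi_0}{1-\Phi_0}+O(a^4).
\]
The derivative of $\log(\Phi_0/(1-\Phi_0))$ is bounded below by a positive constant. Hence the monotone transport $\Phi_0^{-1}\circ\Phi_a$ moves points by $O(a^4)$. Together with $\psi(u)=2u+O(a^4)$, this gives $w(y_a)=O(a^4)$.\qed

\subsection{Proof of Proposition \ref{prop:example}}

Let $Q_{n,j}=I_n(\ind_{[j-1,j)}^{\otimes n})$. For fixed $n$, these variables are free, identically distributed and centered, with variance $1$. By \eqref{eq:product}, $Q_{1,j}Q_{n,j}=Q_{n+1,j}+Q_{n,j}+Q_{n-1,j}$ for $n\ge1$. The variable $Q_{1,j}$ has the law of $4\cos^2\alpha-1$, where $\alpha$ has density $\frac2\pi\sin^2\alpha$ on $[0,\pi]$. The recursion then shows that $Q_{n,j}$ has the law of $\sin((2n+1)\alpha)/\sin\alpha$. For $M\ge1$ and every $n$, it follows that
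\[
\varphi\big(Q_{n,j}^2\ind_{\{|Q_{n,j}|>M\}}\big)\le\tfrac2\pi\,\big|\{\alpha\in[0,\pi]\colon\sin\alpha<1/M\}\big|\le2/M .
\]
Take $n=k^2$ and $F_k=I_n(f_k)=k^{-1/2}\sum_{j=1}^kQ_{n,j}$. Truncating each summand at level $M$ and centering it changes $F_k$ by at most $\sqrt{2/M}$ in $L^2$. For fixed $M$ and $r\ge3$, the $r$-th free cumulant of the modified sum is $O(k^{1-r/2})$. Hence $\limsup_kw(F_k)=O(M^{-1/2})$ for every $M$, and $w(F_k)\to0$.

Now let $H$ be as in the statement, with $\varphi(H^4)<\infty$. Different chaoses are orthogonal, so $H=I_n(h)$ with the same $n$. For $1\le p<n$, view $f_k$ and $h$ as operators from $L^2(\R_+^p)$ to $L^2(\R_+^{n-p})$. The first has rank $k$ and Hilbert--Schmidt norm $1$. By Mirsky's inequality, the $k$ largest singular values $\sigma_j$ of the second satisfy $\sum_{j\le k}\sigma_j^2\ge1/4$. Thus
\[
\norm{h\cont{p}h}_2^2=\sum_j\sigma_j^4\ge\frac1{16k}.
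\]
By Lemma \ref{lem:general}, tested against elementary kernels of even order, $h\cont{p}h$ is the component of order $2n-2p$ of $H^2\in L^2$. Summing over $p$ gives $\varphi(H^4)\ge(n-1)/(16k)$.\qed

\section{Auxiliary results}\label{sec:aux}

The first lemma expresses $\Gamma(F)$ as a square.

\begin{lemma}\label{lem:square}
Let $n\ge1$, let $f\in L^2(\R_+^n)$ be mirror-symmetric, and put $F=I_n(f)$ and $L=L_f$.
\begin{enumerate}
\item[(a)] For $y,\xi\in\El$ and $z=L_{y^*}^*\xi\in\El$, one has $(f\otimes y)\xi=L(y\xi)+Fz-Lz$.
\item[(b)] For $Y\in\A$, one has $\varphi(\Gamma(F)YY^*)=\norm{FY-L^*Y}_2^2$. In particular, $\Gamma(F)\ge0$, and for self-adjoint $Y\in\A$,
\begin{equation}\label{eq:top}
\ip{f\otimes f,Y^2}=2\operatorname{Re}\ip{FY,L^*Y}-\norm{L^*Y}_2^2 .
\end{equation}
\item[(c)] If $\varphi(F^4)<\infty$, then $\norm{\Gamma(F)-\varphi(F^2)}_2^2=\varphi(F^4)-2\varphi(F^2)^2$.
\end{enumerate}
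\end{lemma}

\begin{proof}
(a) Both sides are bilinear in $(y,\xi)$ and $L^2$-continuous in $f$. So we may assume that $f$ is elementary, that $y$ has order $m$, and that $\xi$ lies in a single chaos. Expand $(f\otimes y)\xi$ by \eqref{eq:product}. The contractions of index $p\le m$ involve no variable of $f$, and they add up to $f\otimes(y\xi)$. In a contraction of index $p>m$, all variables of $y$ are integrated against the first $m$ variables of $\xi$, which produces $y\cont{m}\xi=z$. What remains is the contraction of the same type, of index $p-m$, of $f$ with $z$. These terms add up to $Fz-f\otimes z$. If $\xi$ has order less than $m$, there are no such terms and $z=0$.

(b) Let $f$ be elementary and $Y\in\El$. Part (a) with $y=f$ and $\xi=Y$ gives
\[
\Gamma(F)Y=(F^2-LF-FL^*+LL^*)Y=(F-L)(F-L^*)Y,
\]
where $F$ acts by left multiplication. Taking the inner product with $Y$ proves the identity in this case. It extends to all mirror-symmetric $f$, since $f\mapsto\Gamma(I_n(f))$ is continuous from $L^2(\R_+^n)$ to $L^1$. It then extends to all $Y\in\A$ by Remark \ref{rem:kap}. Expanding the square gives \eqref{eq:top}.

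(c) Apply \eqref{eq:top} to $Y=F\ind_{\{|F|\le M\}}$ and let $M\to\infty$. Then $Y^2=FY\to F^2$ and $L^*Y\to L^*f=\varphi(F^2)$ in $L^2$. Hence $\ip{f\otimes f,F^2}=\varphi(F^2)^2$. The claim follows by expanding $\norm{F^2-\varphi(F^2)-f\otimes f}_2^2$.
\end{proof}

The next lemma is the source of uniformity in the order. Removing one variable from each factor, as in its proof, is a familiar device in the study of length projections and radial multipliers on free products; compare \cite{RX}. Write $u\star v$ for the bilinear extension of $\star_1^0$ to $\El$, with $u\star v=0$ if $u$ or $v$ is constant.

\begin{lemma}\label{lem:L1}
For all $u,v\in\El$,
\[
\norm{u\star v}_1\le2\norm u_2\norm v_2,\qquad\norm{u\otimes v}_1\le4\norm u_2\norm v_2 .
\]
\end{lemma}

\begin{proof}
Let $u_t$ be obtained by setting the last variable of each kernel of $u$ equal to $t$. Let $v^t$ be obtained in the same way from the first variable of $v$. Constant terms are discarded. Then $\int\norm{u_t}_2^2\,dt\le\norm u_2^2$, and likewise for $v$. The product formula gives
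\[
uv=u\otimes v+u\star v+\int_0^\infty u_tv^t\,dt,
\]
because the integral collects the arc contractions of index at least $1$ and the star contractions of index at least $2$. By the inequalities of H\"older and Cauchy--Schwarz,
\begin{equation}\label{eq:sum}
\norm{u\otimes v+u\star v}_1\le2\norm u_2\norm v_2 .
\end{equation}
To separate the two terms, let $\chi_m(t)=(-1)^{\lfloor mt\rfloor}$. Multiply each kernel of $u$ by $\chi_m$ in its last variable, and each kernel of $v$ by $\chi_m$ in its first variable, again discarding constants. Call the results $u^{(m)},v^{(m)}\in\El$. Their $L^2$-norms are at most those of $u$ and $v$, and $u^{(m)}\star v^{(m)}=u\star v$. On the other hand, $u^{(m)}\otimes v^{(m)}\to0$ weakly in $L^2$, because $\chi_m\otimes\chi_m\to0$ weak$^*$ in $L^\infty(\R_+^2)$. Apply \eqref{eq:sum} to $u^{(m)}$ and $v^{(m)}$, pair with $X\in\A$, and let $m\to\infty$. We get $|\ip{u\star v,X}|\le2\norm u_2\norm v_2\norm X$. This is the first bound, and the second follows from it and \eqref{eq:sum}.
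\end{proof}

\begin{proposition}\label{prop:key}
Let $F=I_n(f)$ be self-adjoint, with $n\ge1$ and $\norm f_2=1$. Let $w=w(F)$, and let $\beta,\gamma,\delta,\theta$ be as in \eqref{eq:defs}. Then:
\begin{enumerate}
\item[(a)] $\delta\le\min(w,1)$, \ $\gamma\le7w^{1/2}$, \ $\beta\le9w^{1/2}$ \ and \ $\theta\le10w^{1/4}$;
\item[(b)] $\delta\le(2\beta)^{1/2}$, \ $\gamma\le5\beta^{1/4}$ \ and \ $\theta\le9\beta^{1/8}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $L=L_f$, which is an isometry, $\Gamma=\Gamma(F)$, and $G=B^2-1-f\otimes f$. Clearly $\delta\le1$. Since $L^*f=1$, $\norm B\le2$ and $\norm B_2\le1$, we have
\begin{equation}\label{eq:basic}
\norm{L^*B-1}_2\le\delta,\qquad\norm{FB-B^2}_2\le2\delta,\qquad\norm{\Gamma-1-G}_1=\norm{F^2-B^2}_1\le2\delta .
\end{equation}
In particular, $\beta\le\gamma+2\delta$.

\medskip\noindent\emph{Step 1: $B^2$ has a large component along $f\otimes f$.}
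We have $\varphi(FB)\ge1-\delta$, $\norm{FB}_2\le2$ and $\norm{L^*B}_2\le1$. So \eqref{eq:top} and \eqref{eq:basic} give
\begin{equation}\label{eq:topB}
\ip{f\otimes f,B^2}\ge2(1-\delta-2\delta)-1=1-6\delta .
\end{equation}

\medskip\noindent\emph{Step 2: we prove that}
\begin{equation}\label{eq:theta}
\theta^2\le9\gamma+30\delta .
\end{equation}
By Remark \ref{rem:kap}, it suffices to bound $Dy:=Fy-Ly-L^*y$ for $y\in\El$ with $\norm y\le1$. Lemma \ref{lem:square}(b) gives $\norm{Ly+Dy}_2^2=\varphi(\Gamma yy^*)\le\norm y_2^2+\beta$. Since $L$ is an isometry, this means that
\begin{equation}\label{eq:D}
\norm{Dy}_2^2\le\beta+2|\ip{Ly,Dy}| .
\end{equation}
To estimate the cross term, let $z=L_{y^*}^*y^*$. For $v\in\El$, Lemma \ref{lem:L1} gives
\[
|\ip{z,v}|=|\ip{y^*,y^*\otimes v}|\le\norm y\,\norm{y^*\otimes v}_1\le4\norm v_2 ,
\]
so $\norm z_2\le4$. Also,
\begin{equation}\label{eq:z}
\ip{z,f\otimes f}=\ip{y^*,y^*\otimes f\otimes f}=\ip{f\otimes f\otimes y,y}=\ip{Ly,L^*y}.
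\end{equation}
By traciality and Lemma \ref{lem:square}(a) with $\xi=y^*$,
\[
\ip{Ly,By}=\ip{(f\otimes y)y^*,B}=\ip{yy^*,L^*B}+\ip{z,FB-L^*B}.
\]
The left side is within $\delta$ of $\ip{Ly,Fy}$. By \eqref{eq:basic}, the first term on the right is within $\delta$ of $\norm y_2^2=\ip{Ly,Ly}$. Again by \eqref{eq:basic}, $\norm{FB-L^*B-f\otimes f}_2\le\gamma+3\delta$. So by \eqref{eq:z}, the second term is within $4(\gamma+3\delta)$ of $\ip{Ly,L^*y}$. Altogether,
\[
|\ip{Ly,Dy}|\le4\gamma+14\delta .
\]
Inserting this and $\beta\le\gamma+2\delta$ in \eqref{eq:D} proves \eqref{eq:theta}.

\medskip\noindent\emph{Step 3: proof of (a).}
Let $(X,S)$ be an optimal classical coupling of the law of $F$ and the standard semicircular law. The map $T$ is the nearest point projection onto $[-2,2]$, and $|S|\le2$. So $|X-T(X)|$ and $|T(X)-S|$ are both at most $|X-S|$. It follows that $\delta\le w$. Since $x^4$ is $32$-Lipschitz on $[-2,2]$, it also follows that $\varphi(B^4)\le2+32w$. Using $\varphi(B^2)\ge1-2\delta$ and \eqref{eq:topB}, we get
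\[
\gamma^2=\varphi(B^4)+2-2\varphi(B^2)-2\ip{f\otimes f,B^2}\le\varphi(B^4)-2+16\delta\le48w .
\]
Thus $\gamma\le7w^{1/2}$. As $\delta\le\min(w,1)\le w^{1/2}$, we obtain $\beta\le9w^{1/2}$, and \eqref{eq:theta} gives $\theta^2\le93w^{1/2}$.

\medskip\noindent\emph{Step 4: proof of (b).}
Let $q=\ind_{\{|F|>2\}}$. By Lemma \ref{lem:square}(b),
\[
\varphi(F^2q)=\norm{Fq}_2^2\le2\norm{L^*q}_2^2+2\varphi(\Gamma q)\le4\varphi(q)+2\beta .
\]
Hence $\delta^2=\varphi((|F|-2)^2q)\le\varphi((F^2-4)q)\le2\beta$. Next, $\norm G_1\le\beta+2\delta$ by \eqref{eq:basic}, and $\norm{B^2-1}\le3$. With \eqref{eq:topB} and $\beta\le2$, this gives
\[
\gamma^2=\ip{G,B^2-1}-\ip{G,f\otimes f}\le3(\beta+2\delta)+6\delta\le15\sqrt2\,\beta^{1/2}\le25\beta^{1/2}.
\]
Finally, $\delta\le\delta^{1/2}\le(2\beta)^{1/4}$, so \eqref{eq:theta} gives $\theta^2\le81\beta^{1/4}$.
\end{proof}

The last two lemmas are needed only for condition (iv) and for Proposition \ref{prop:example}.

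\begin{lemma}\label{lem:general}
For $1\le p\le n$, the star contraction $\st{p}$ of elementary kernels extends to a bilinear map $J_p\colon L^2(\R_+^n)\times L^2(\R_+^n)\to L^1$ with $\norm{J_p(g,h)}_1\le2\norm g_2\norm h_2$. For all $g,h\in L^2(\R_+^n)$,
\[
I_n(g)I_n(h)=\sum_{p=0}^ng\cont{p}h+\sum_{p=1}^nJ_p(g,h).
\]
For an elementary kernel $v$, the number $\varphi(v^*J_p(g,h))$ equals $\int(g\st{p}h)\,\overline v$ if $v$ has order $2n-2p+1$, and is zero otherwise. If $g\st{p}h$ is square-integrable, then $J_p(g,h)$ is its multiple integral.
\end{lemma}

\begin{proof}
For elementary kernels, $g\st{p}h=\int_{\R_+^{p-1}}g(\cdot,\mathbf u)\star h(\overleftarrow{\mathbf u},\cdot)\,d\mathbf u$. Lemma \ref{lem:L1} and the Cauchy--Schwarz inequality give the bound, and hence the extension. The product formula and the formula for $\varphi(v^*J_p(g,h))$ hold for elementary $g,h$. They extend by continuity in $(g,h)$; for the second one we use that $v$ is bounded with bounded support. The last assertion follows because an element of $L^1$ is determined by its pairings with $\El$.
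\end{proof}

The following bound is in the spirit of the estimate of Ricard and Xu \cite{RX} for projections onto words of fixed length. For Haagerup-type inequalities on free Poisson algebras, see Yang \cite{Y}.

\begin{lemma}\label{lem:projection}
Let $X\in\A$ and let $I_n(h)$ be its orthogonal projection onto the $n$-th chaos. Then $\norm{K_ph(t)}\le2\norm X$ for $1\le p\le n$ and almost every $t$, and $\norm{I_n(h)}\le(3n+1)\norm X$.
\end{lemma}

\begin{proof}
Let $u,v$ be elementary kernels of orders $n-p$ and $p-1$, and let $A$ be a bounded interval. Since $u\otimes\ind_A\otimes v=(u\otimes\ind_A)\star(\ind_A\otimes v)$, Lemma \ref{lem:L1} gives
\[
\Big|\int_A\ip{K_ph(t)\overline v,u}\,dt\Big|=|\ip{X,u\otimes\ind_A\otimes v}|\le2\norm X\,|A|\,\norm u_2\norm v_2 .
\]
Lebesgue's differentiation theorem, applied for $u$ and $v$ in countable dense sets, proves the first claim.

For $\xi\in\El$, the product formula for $I_n(h)\xi$ holds by continuity in $h$. Each of the $n+1$ maps $\xi\mapsto h\cont{p}\xi$ and of the $n$ maps $\xi\mapsto h\st{p}\xi$ vanishes on orders below $p$ and shifts the other orders by a fixed amount. On $L^2$, the former therefore have norm at most $\norm h_2\le\norm X$. The latter have norm at most $2\norm X$, by \eqref{eq:slices}. So $\norm{I_n(h)\xi}_2\le(3n+1)\norm X\norm\xi_2$. By Remark \ref{rem:kap}, this holds for all $\xi\in\A$, which proves the second claim.
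\end{proof}

\end{document}
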